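\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{^{\mathrm t}}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\uq}{\underline q}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\lawv}{\stackrel{\mathrm d}{\longrightarrow}}

\title{\Large\bf Efficient closed-form inference on the whole of Pearson's quadratic $q$ subfamily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Stein-type covariance identity is applied to rational functions in order to estimate the four parameters of the quadratic subfamily of Pearson distributions, continuous or discrete. The estimator is explicit and uses no knowledge of the type or of the support. With no moment condition beyond the existence of the mean, it is strongly consistent, asymptotically normal and locally asymptotically minimax at every member of the family, including those with infinite Fisher information and those where the type changes. Tests based on it are given. The classical moment estimator is shown to attain the same bound only for normal and three-point distributions.
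\end{abstract}

\noindent{\footnotesize{\sc Mathematics Subject Classification:} 62F12, 62E10, 62F05.}

\section{Introduction}

Consider a random variable $X$ with finite mean $\mu$, and a polynomial
\[
q(x)=\delta(x-\mu)^2+\beta(x-\mu)+\gamma=c_0+c_1x+c_2x^2 .
\]
The law of $X$ belongs to the quadratic $q$ subfamily if it has a density $f$ with
\begin{equation}\label{cont}
\int_{-\infty}^x(\mu-t)f(t)\,dt=q(x)f(x),\qquad x\in\R,
\end{equation}
or a mass function $f$ on $\Z$, with at least three support points, such that
\begin{equation}\label{disc}
\sum_{i\le j}(\mu-i)f(i)=q(j)f(j),\qquad j\in\Z .
\end{equation}
We call these the continuous and the discrete case. They are also known as the integrated Pearson and the cumulative Ord family \cite{AP,ABP}. In each case $\Theta$ is the set of possible values of $\theta=(\mu,c_0,c_1,c_2)\tr$. We write $P_\theta$ for the law, $F$ for its distribution function, $J$ for the support, $\alpha<\omega$ for the endpoints of $J$, and $w=qf$.

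\begin{rem}
In the continuous case $w$ is positive on $J=(\alpha,\omega)$, tends to zero at both ends, and solves $w'=(\mu-x)w/q$. Hence $J$ is the component of $\{q>0\}$ that contains $\mu$, and on $J$ the density is proportional to
\[
\wt f=e^{-\Phi}/q,\qquad \Phi(x)=\int_\mu^x\frac{t-\mu}{q(t)}\,dt .
\]
Conversely, if $q(\mu)>0$, then $\Phi\to\infty$ at both ends of this component, and
\begin{equation}\label{change}
|x-\mu|\,\wt f(x)=e^{-\Phi(x)}|\Phi'(x)|
\end{equation}
shows that $\wt f$, extended by zero and normalized, satisfies \eqref{cont}. Thus $\Theta=\{\gamma>0\}$. If an endpoint $e$ is a simple zero of $q$, then $f(x)\asymp|x-e|^{a-1}$ near $e$, where $a=|e-\mu|/|q'(e)|$. If $\delta>0$, there is a tail of order $|x|^{-2-1/\delta}$.
\end{rem}

\begin{rem}\label{remd}
In the discrete case put $\uq(j)=q(j)+j-\mu$. Differencing \eqref{disc} gives
\begin{equation}\label{rec}
w(j)=q(j)f(j)=\uq(j+1)f(j+1),\qquad j\in\Z,
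\end{equation}
and $w(j)>0$ exactly when $\alpha\le j<\omega$. So $q(j)$ and $\uq(j+1)$ are positive for these $j$, while $\uq(\alpha)=0$ and $q(\omega)=0$ at finite endpoints. Conversely, a mass function with finite mean that satisfies \eqref{rec} has mean $\mu$ and satisfies \eqref{disc}. Indeed, $w$ then has the summable increments $(\mu-j)f(j)$, and its limits at $\pm\infty$ vanish because $\liminf j^2f(j)=0$ at either end. The pair $(\mu,q)$ determines the law \cite[Proposition 3.1]{ABP}.
\end{rem}

Let $Dg=g'$ in the continuous case and $Dg(x)=g(x+1)-g(x)$ in the discrete case, and put $A_\theta g=q\,Dg+(\mu-x)g$. The product $fA_\theta g$ equals $(wg)'$ or $w(j)g(j+1)-w(j-1)g(j)$, respectively. This gives the covariance identity
\begin{equation}\label{stein}
\E A_\theta g(X)=0
\end{equation}
for every smooth $g$ such that $g$ and $A_\theta g$ are bounded.

Afendras \cite{A} estimated $\xi=(\mu,\delta,\beta,\gamma)\tr$ by using this identity for $g=1,x,x^2,x^3$. He proved strong consistency when $\E X^4<\infty$ and asymptotic normality when $\E X^8<\infty$. In the continuous case the latter condition excludes all $\delta\ge1/7$. Moreover, the method of moments is known since Fisher \cite{Fi} to lose information when Pearson curves are fitted. Standard likelihood theory does not remove these defects on the whole family. The support depends on $\theta$, the form of the density changes at the normal, gamma and inverse gamma laws, and the Fisher information is infinite if some endpoint has $a\le2$.

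Our aim is to give one explicit estimator that is optimal at every point of $\Theta$. It is obtained from two linear least squares problems (Section 2). Section 3 determines the information bound, a matrix of rank two, three or four. Our main result, Theorem \ref{main}, shows that the estimator is asymptotically normal with this covariance matrix and is locally asymptotically minimax, for every $\theta\in\Theta$ and in both cases. In the continuous case the convergence is uniform on compact sets, also across the boundaries between types and across $a=2$. Section 5 gives tests, and Section 6 compares the estimator with that of \cite{A}.

The closest later work is Stein's method of moments of Ebner, Fischer, Gaunt, Picker and Swan \cite{EFGPS}. Their Theorem 3.10 gives efficient two-step estimators for densities with a common support and finite Fisher information, under further domination conditions. Fischer \cite{Fis} obtains explicit estimators for discrete laws, also with unknown truncation limits, but gives up efficiency. Kume and Walker \cite{KW} combine finitely many Stein equations by Hansen's generalized method of moments \cite{H}. We use that method too, with the idea of Carrasco and Florens \cite{CF1,CF2} that a rich set of moment conditions and a regularized weight give efficiency in regular models. The transformation of the data to the unit circle is familiar from work on the Cauchy law \cite{Mc}.

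For threshold models of a specified type, Cheng and Amin \cite{CA} and Smith \cite{S} identified the critical exponent $a=2$. They showed, with spacings and modified likelihoods, that below it the other parameters can be estimated as if the endpoint were known. B\"ucher and Segers \cite{BS} treat the change of type in the regular part of the extreme value family. The new ingredients here are a tail bound that is uniform over the Pearson types (Lemma \ref{tail}) and a description of all the information contained in \eqref{stein} (Lemma \ref{dual}). The latter shows that the covariance identity detects the nonregular endpoints by itself, so the estimator needs no separate treatment of them.

\section{Moment Estimators}

For $\eta=(m,\sigma)\in\R\times(0,\infty)$ put $z=(x-m)/\sigma$ and $\zeta=(z+\mathrm i)/(z-\mathrm i)$. Define real functions $g_1,g_2,\dots$ by
\[
g_{2j-1}+\mathrm i\,g_{2j}=(\zeta^j-1)/\sigma,\qquad j\ge1 .
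\]
The first $2k$ of them are linearly independent and lie in the $2k$-dimensional space
\[
\G_k=\big\{p(x)/(1+z^2)^k:\ p\text{ a polynomial},\ \deg p\le2k-1\big\},
\]
so they span it. Let $\G=\bigcup_k\G_k$. Since $|\zeta|=1$ and $\zeta=1+2\mathrm i/(z-\mathrm i)$, we have
\begin{equation}\label{bound}
(1+|x|)|g_j(x)|+(1+x^2)|Dg_j(x)|\le Cj^3,\qquad x\in\R,
\end{equation}
uniformly for $\eta$ in compact sets. The same bound holds for the first and second partial derivatives of $g_j$ in $\eta$. In particular \eqref{stein} holds on $\G$ for every $\theta\in\Theta$.

With $\bg=(g_1,\dots,g_{2k})\tr$ and the $2k\times4$ matrix $M=(\bg,\,D\bg,\,xD\bg,\,x^2D\bg)$, we have $A_\theta\bg=M\theta-x\bg$. Let a bar denote the average over a random sample $X_1,\dots,X_n$, and put $\wh B=\overline M$ and $\wh d=\overline{x\bg}$. The subscript $0$ on these arrays selects the first six rows. Define
\begin{equation}\label{est}
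\begin{aligned}
\wt\theta_n&=(\wh B_0\tr\wh B_0)^{-1}\wh B_0\tr\wh d_0, &\qquad
\wh S&=\overline{(A_{\wt\theta_n}\bg)(A_{\wt\theta_n}\bg)\tr}+\lambda I,\\
\wh V_n&=(\wh B\tr\wh S^{-1}\wh B)^{-1}, &
\wh\theta_n&=\wh V_n\wh B\tr\wh S^{-1}\wh d .
\end{aligned}
\end{equation}
Our estimator is $\wh\theta_n$. If an inverse does not exist, all these quantities are set to zero. We take $k=k_n\ge3$ and $\lambda=\lambda_n$ with
\[
k_n\to\infty,\qquad k_n=n^{o(1)},\qquad n^{-1/4}\le\lambda_n\to0,
\]
for instance $k_n=3+\lfloor\log n\rfloor$ and $\lambda_n=n^{-1/4}$. Given $\eta$, the estimator is a rational function of the observations.

To obtain uniform statements, we let the $n$th sample come from $P_{\theta_n}$, where $\theta_n\to\theta$ in $\Theta$. We write $Z_n\prec b_n$ if $P(\|Z_n\|>n^\eps b_n)=O(n^{-\Gamma})$ for all $\eps,\Gamma>0$. In \eqref{est} one may use any statistic $\wh\eta_n$ for $\eta$ such that, for some continuous $\eta(\cdot):\Theta\to\R\times(0,\infty)$,
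\begin{equation}\label{eta}
\wh\eta_n-\eta(\theta_n)\prec n^{-1/2}\quad\text{along every such sequence.}
\end{equation}
Any constant will do. Data-driven choices are given in Remark \ref{remeta}.

A direction $h=(h_0,h_1,h_2,h_3)\tr$ changes $\mu$ by $h_0$ and $q$ by $r(x)=h_1+h_2x+h_3x^2$. We keep this meaning of $r$ throughout, and put
\[
L_h(g)=\E\big[h_0g(X)+r(X)Dg(X)\big].
\]
The first lemma shows that six functions identify the parameter everywhere. Its proof starts with the device that underlies score matching \cite{Hy}.

\begin{lem}\label{ident}
For any $\theta\in\Theta$ and any $\eta$, if $L_h$ vanishes on $\G_3$, then $h=0$.
\end{lem}

\begin{proof}
(a) \emph{Continuous case.} On $J$ we have $h_0f-(rf)'=Nf/q$, where
\begin{equation}\label{N}
N=(h_0-r')q+r\,(q'+x-\mu)
\end{equation}
has degree at most three. Take $g=qN/(1+z^2)^3\in\G_3$ and integrate by parts. The boundary term is $w$ times a bounded function, so it vanishes, and $0=L_h(g)=\E[N^2/(1+z^2)^3]$. Hence $N=0$, and $rf=h_0F+c$ on $J$ for a constant $c$. Therefore
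\[
0=L_h(g)=(h_0+c)g(\omega)-c\,g(\alpha),\qquad g\in\G_3,
\]
where $g(\pm\infty)=0$. The values of $g$ at finite endpoints are arbitrary, so the limit of $rf$ at a finite endpoint is zero. Its limit at an infinite endpoint is also zero, since the mean is finite. Thus $c=h_0=0$, and then $r=0$.

(b) \emph{Discrete case.} Here $L_h(g)=\sum_jg(j)\nu(j)$, where
\begin{equation}\label{nu}
\nu(j)=(h_0-r(j))f(j)+r(j-1)f(j-1).
\end{equation}
The rearrangement is justified by $g(j)=O(1/|j|)$ and $\E|X|<\infty$. For $\alpha<j\le\omega$, \eqref{rec} gives $\nu(j)=N(j)f(j)/q(j-1)$, now with
\[
N(j)=(h_0-r(j))q(j-1)+r(j-1)\uq(j).
\]
The quartic terms cancel, so $\deg N\le3$. Let $p$ be the product of those factors $x-\alpha$ and $\omega+1-x$ that correspond to finite endpoints. The choice $g=pN/(1+z^2)^3$ shows that $\nu(j)=0$ for $\alpha<j\le\omega$. Only the points $\alpha$ and $\omega+1$ remain, and $g$ takes arbitrary values there, so $\nu\equiv0$. Hence $rf=h_0F+c$ on $\Z$. Both limits of $rf$ vanish, and again $h=0$.
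\end{proof}

\begin{lem}\label{contin}
If $\theta_n\to\theta$ in $\Theta$, then $P_{\theta_n}\to P_\theta$ in total variation.
\end{lem}

\begin{proof}
Let the subscript $n$ refer to $\theta_n$. In the continuous case $\wt f_n\to\wt f$ and $\Phi_n\to\Phi$ uniformly on compact subsets of $J$. By \eqref{change}, the mass of $\wt f_n$ beyond a point $x\in J\setminus\{\mu\}$ is at most $e^{-\Phi_n(x)}/|x-\mu_n|$. The limit of this bound is small when $x$ is near an end of $J$. So $\wt f_n\to\wt f$ in $L^1$.

In the discrete case $\E_{\theta_n}|X-\mu_n|=2w_n(\lfloor\mu_n\rfloor)\le2|q_n(\lfloor\mu_n\rfloor)|$ is bounded. The laws are therefore tight. Every subsequential limit has a finite mean and satisfies \eqref{rec} for $\theta$, so it is $P_\theta$ by Remark \ref{remd}.
\end{proof}

We now define the population counterparts of \eqref{est}. With $\eta=\eta(\theta_n)$ and expectations under $\theta_n$, put
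\begin{gather*}
\ba=A_{\theta_n}\bg,\qquad B=\E M,\qquad S=\E\,\ba\ba\tr+\lambda I,\\
V_n=(B\tr S^{-1}B)^{-1},\qquad W=S^{-1}BV_n,\qquad \psi_n=-W\tr\ba .
\end{gather*}
The matrix $B_0$, and hence $B$, has rank four by Lemma \ref{ident}.

\begin{theo}\label{expand}
Let $\theta_n\to\theta$ in $\Theta$. Then $V_n=O(1)$, $\sup_x\|\psi_n(x)\|\le n^{1/8+o(1)}$, and
\[
\wh\theta_n-\theta_n-\overline{\psi_n}\prec n^{-5/8},\qquad \wh V_n-V_n\prec n^{-1/4}.
\]
In particular, $\wh\theta_n\to\theta$ almost surely under every fixed $\theta\in\Theta$.
\end{theo}

\begin{proof}
By \eqref{bound}, the arrays $M$, $\ba$, $\partial_\eta\ba$ and $\ba\ba\tr$ have $n^{o(1)}$ entries, each bounded by $n^{o(1)}$. By Hoeffding's inequality, their averages differ from their expectations by $\prec n^{-1/2}$. Since \eqref{stein} holds for every $\eta$, both $\ba$ and $\partial_\eta\ba$ have mean zero. Taylor's formula in $\eta$ and \eqref{eta} now give
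\begin{equation}\label{basic}
\wh B-B\prec n^{-1/2},\qquad \overline\ba\prec n^{-1/2},\qquad \wh B\theta_n-\wh d-\overline\ba\prec n^{-1}.
\end{equation}
By Lemmas \ref{ident} and \ref{contin}, $B_0$ converges to a matrix of rank four. It follows that $\wt\theta_n-\theta_n\prec n^{-1/2}$, and then that $\wh S-S\prec n^{-1/2}$.

For $v\in\R^4$ the Gauss--Markov formula reads
\begin{equation}\label{GM}
v\tr V_nv=\min\{c\tr Sc:\ B\tr c=v\}.
\end{equation}
Taking $c=B_0(B_0\tr B_0)^{-1}v$, padded with zeros, we get $V_n=O(1)$. As $\lambda W\tr W\le W\tr SW=V_n$, we have $\|W\|=O(\lambda^{-1/2})$, which gives the bound on $\psi_n$. In the same way $\wh V_n\prec1$ and $\wh W:=\wh S^{-1}\wh B\wh V_n\prec\lambda^{-1/2}$.

Put $\rho=(\wh B-B)V_n-(\wh S-S)W$ and $\tau=(\wh B-B)\tr W$. Both are $\prec(n\lambda)^{-1/2}$, and
\[
\wh S(\wh W-W)=\wh B(\wh V_n-V_n)+\rho,\qquad \wh B\tr(\wh W-W)=-\tau .
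\]
Multiplying the first equation by $\wh W\tr$ and substituting back, we obtain
\[
\wh V_n-V_n=-\wh V_n\tau-\wh W\tr\rho,\qquad \wh W-W=\Pi\rho-\wh W\tau,
\]
where $\Pi=\wh S^{-1}-\wh S^{-1}\wh B\wh V_n\wh B\tr\wh S^{-1}$ satisfies $0\le\Pi\le\lambda^{-1}I$. These identities do not involve $V_n^{-1}$, which may be unbounded. They give
\[
\wh V_n-V_n\prec n^{-1/2}\lambda^{-1}\le n^{-1/4},\qquad \wh W-W\prec n^{-1/2}\lambda^{-3/2}\le n^{-1/8}.
\]
Since $\wh\theta_n-\theta_n=-\wh W\tr(\wh B\theta_n-\wh d)$, the expansion follows from \eqref{basic}. Finally $\overline{\psi_n}\prec n^{-3/8}$, and the Borel--Cantelli lemma gives strong consistency.
\end{proof}

\begin{rem}\label{remeta}
In the continuous case the sample median and interquartile range satisfy \eqref{eta}. This follows from Hoeffding's inequality, because the quartiles are continuous in $\theta$ and the densities are locally uniformly bounded below near them. With this choice the fitted pair $(\mu,q)$ is equivariant under changes of location and scale. In both cases one may also use $\wh\eta_n=(\wt\mu,(1+|\wt\gamma|)^{1/2})$, computed from a first $\wt\theta_n$ with constant $\eta$.
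\end{rem}

\section{Information Bound}

In the continuous case, call a finite endpoint $e$ \emph{hard} if $2|q'(e)|\ge|e-\mu|$, that is, if it is a simple zero of $q$ with $a\le2$. In the discrete case call every finite endpoint hard. The directions that leave the hard endpoints in place form the space
\[
T_\theta=\begin{cases}
\{h:\ r(e)=0\text{ at each hard endpoint }e\} & \text{(continuous case)},\\
\{h:\ r(\alpha)=h_0\text{ if }\alpha>-\infty,\ \ r(\omega)=0\text{ if }\omega<\infty\} & \text{(discrete case)}.
\end{cases}
\]
Its dimension is four minus the number of hard endpoints. Put $T_\theta^+=T_\theta$ in the continuous case and $T_\theta^+=\{h\in T_\theta:h_3>0\}\cup\{0\}$ in the discrete case. This convex cone spans $T_\theta$, because one can take $h_0=0$ and a monic quadratic $r$ that vanishes at the hard endpoints.

The derivative of the unnormalized log-density in the direction $h$ is
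\begin{equation}\label{uc}
u_h(x)=-\frac{r(x)}{q(x)}+\int_\mu^x\Big(\frac{h_0}{q(t)}+\frac{(t-\mu)r(t)}{q(t)^2}\Big)dt,\qquad x\in J,
\end{equation}
in the continuous case. In the discrete case it is determined, up to a constant, by
\begin{equation}\label{ud}
Du_h(j)=\frac{r(j)}{q(j)}-\frac{r(j+1)-h_0}{\uq(j+1)},\qquad \alpha\le j<\omega .
\end{equation}
For $h\in T_\theta$ we call $s_h=u_h-\E u_h$ a \emph{score}. Lemma \ref{dqm} will show that it belongs to $L^2_0(P_\theta)$, the space of square integrable functions with mean zero.

Consider first the continuous case, and fix $\theta_0\in\Theta$. Call the left or right side hard if the endpoint of $J_{\theta_0}$ on that side is hard. On a hard side the endpoint of $J_\theta$ is a simple zero that depends continuously on $\theta$ near $\theta_0$. Call $(\theta,h)$ \emph{admissible} if $r$ vanishes at the endpoint of $J_\theta$ on each hard side.

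\begin{lem}\label{tail}
There are constants $C$ and $\kappa\in(0,\frac12)$ such that the following hold for all $\theta$ near $\theta_0$, with $q$, $\Phi$ and $u_h$ computed at $\theta$.
\begin{itemize}
\item[(i)] On a side that is not hard, $1/q\le Ce^{\kappa\Phi}$, and the endpoint of $J_\theta$ is not hard.
\item[(ii)] If $(\theta,h)$ is admissible, then $h\in T_\theta$ and $|u_h|\le C\|h\|e^{\kappa\Phi}$ on $J_\theta$.
\end{itemize}
Consequently, with $K$ ranging over compact subintervals of $J_{\theta_0}$ and $h$ over admissible directions with $\|h\|\le1$,
\begin{equation}\label{ui}
\inf_K\ \limsup_{\theta\to\theta_0}\ \sup_h\int_{J_\theta\setminus K}(1+u_h^2)\wt f_\theta\,dx=0 .
\end{equation}
\end{lem}

\begin{proof}
By reflection it suffices to treat the right side. Let $\omega_0$ and $\omega_\theta$ be the right endpoints at $\theta_0$ and $\theta$. We shall choose $x_0<\omega_0$ to the right of the mean of $P_{\theta_0}$. On $[\mu,x_0]$ the bounds hold by continuity. For $x\ge x_0$ the variable $y=x-\mu$ is bounded away from zero, and
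\begin{equation}\label{chi}
\Big(\log\frac{y^2}{q}\Big)'=\chi\,\Phi',\qquad \chi=\frac{2q-yq'}{y^2}=\frac{\beta y+2\gamma}{y^2}.
\end{equation}
At a finite endpoint $e$ we have $\chi(e)=|q'(e)|/|e-\mu|$.

Suppose that the side is not hard. We claim that $x_0$ and $\kappa\in(0,\frac12)$ can be chosen so that $\chi\le\kappa$ on $[x_0,\omega_\theta)$ for all $\theta$ near $\theta_0$. If $\omega_0=\infty$, this holds because $\chi\to0$ as $x\to\infty$, locally uniformly in $\theta$. If $\omega_0<\infty$, then $\chi(\omega_0)<\frac12$ at $\theta_0$. So $\chi\le\kappa<\frac12$ on a fixed interval $[x_0,x_1]$ with $x_0<\omega_0<x_1$, for all nearby $\theta$. When $\omega_0$ is a simple zero, $\omega_\theta$ stays in this interval. When it is a double zero, $\chi(\omega_0)=0$ at $\theta_0$, which forces $\beta<0$; then $\beta y+2\gamma<0$ on $[x_1,\infty)$ for all nearby $\theta$. This proves the claim.

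Integrating \eqref{chi} gives $y^2/q\le Ce^{\kappa\Phi}$ on $[x_0,\omega_\theta)$. This and the claim prove (i), and also
\begin{equation}\label{rq}
|r/q|\le C\|h\|e^{\kappa\Phi}\quad\text{on }[x_0,\omega_\theta).
\end{equation}
On a hard side \eqref{rq} holds for admissible pairs as well: after the common factor $\omega_\theta-x$ is cancelled, the denominator is bounded away from zero. In both situations the integrand in \eqref{uc} is $(h_0/y+r/q)\Phi'$, which is at most $C\|h\|e^{\kappa\Phi}\Phi'$ in absolute value beyond $x_0$. This gives (ii).

By (ii) and \eqref{change}, the integral of $(1+u_h^2)\wt f_\theta$ beyond a point $x\in[x_0,\omega_0)$ is at most $Ce^{-(1-2\kappa)\Phi_\theta(x)}$. Let $\theta\to\theta_0$ and then $x\uparrow\omega_0$ to obtain \eqref{ui}.
\end{proof}

\begin{lem}\label{dqm}
In either case let $\theta\in\Theta$ and $h\in T_\theta^+$. Then $\theta+th\in\Theta$ for small $t\ge0$, and
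\[
t^{-1}\big(\sqrt{f_{\theta+th}}-\sqrt{f_\theta}\,\big)\longrightarrow\tfrac12s_h\sqrt{f_\theta}\qquad(t\downarrow0)
\]
in $L^2$ of Lebesgue or counting measure. Hence $s_h\in L_0^2(P_\theta)$ for all $h\in T_\theta$.
\end{lem}

\begin{proof}
Let the subscript $t$ refer to $\theta+th$, for $0\le t\le t_1$ with $t_1$ small, and write $u_t$ for $u_h$ at that point. It is enough to show that $\wt f_t^{1/2}$ has the $L^2$ derivative $\frac12u_0\wt f_0^{1/2}$ at $t=0$, where $\wt f_t$ is an unnormalized density. Indeed, the map $v\mapsto v/\|v\|_2$ is smooth away from zero, and applying it centres $u_0$.

(a) \emph{Continuous case.} The set $\Theta$ is open and the hard endpoints do not move, so Lemma \ref{tail} applies along the path. Fix $x$. We have $x\in J_t$ exactly when $q+tr>0$ on the closed segment from $\mu$ to $x$. These $t$ form a relatively open subinterval of $[0,t_1]$, possibly empty. On it $\partial_t\wt f_t^{1/2}(x)=\frac12u_t(x)\wt f_t^{1/2}(x)$, and off it $\wt f_t(x)=0$.

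Let $t$ tend from inside to an end $t^*$ that does not belong to this subinterval. Then $J_{t^*}$ has an endpoint $e$ on the segment, and this side is not hard. For $x'\in J_{t^*}$ near $e$, monotonicity gives $\liminf\Phi_t(x)\ge\Phi_{t^*}(x')$. Hence $\Phi_t(x)\to\infty$, and $\wt f_t(x)\to0$ by Lemma \ref{tail}(i). So $t\mapsto\wt f_t(x)$ is continuous, and the Cauchy--Schwarz inequality gives
\[
t^{-2}\big(\wt f_t^{1/2}(x)-\wt f_0^{1/2}(x)\big)^2\le\frac1{4t}\int_0^tu_v(x)^2\wt f_v(x)\,dv ,
\]
with the integrand read as zero when $x\notin J_v$. By \eqref{ui}, the difference quotients and their proposed limit have small $L^2$ norms outside a suitable compact $K\subset J$, for all small $t$. On $K$ the convergence is uniform.

(b) \emph{Discrete case.} Let $h_3>0$. Then $r$ and $r-h_0$ are positive outside a finite subset of $\Z$. So, for small $t$, the values $q_t(j)$ and $\uq_t(j+1)$ are positive for all $\alpha\le j<\omega$. The zeros at finite endpoints are preserved. Define $\wt f_t$ to be $1$ at a fixed point of $J$ and $0$ off $J$, with
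\[
\wt f_t(j+1)/\wt f_t(j)=q_t(j)/\uq_t(j+1),\qquad \alpha\le j<\omega .
\]
It satisfies \eqref{rec}, and $u_t=\partial_t\log\wt f_t$ satisfies \eqref{ud}. We claim that
\begin{equation}\label{dom}
\sum_{j\in J}\ \sup_{0\le t\le t_1}\big(1+|j|+u_t(j)^2\big)\wt f_t(j)<\infty .
\end{equation}
This is clear if $J$ is finite. Otherwise $\delta\ge0$. If $\delta>0$, then, uniformly in $t$, the above ratio is $1-(2+1/\delta_t)/j+O(j^{-2})$ and $Du_t(j)=O(1/|j|)$. Hence $\wt f_t(j)=O(|j|^{-2-\eps})$ for some $\eps>0$, and $u_t(j)=O(\log|j|)$.

If $\delta=0$, then $\omega=\infty$ requires $\beta\ge0$ and $\alpha=-\infty$ requires $\beta\le-1$, so only one end is infinite. The variable $-X$ has the quadratic $\uq(-x)$, so we may assume that $\omega=\infty$. For all large $j$, uniformly in small $t$,
\[
q_t(j)\ge c>0,\qquad q_t(j)+j/2\le\uq_t(j+1)\le j^2/20 .
\]
The ratio is then at most $1-10/j$. Hence $\wt f_t(j)=O(j^{-10})$, while $u_t(j)=O(j^3)$.

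This proves \eqref{dom}. By Remark \ref{remd}, $\theta+th\in\Theta$. The mean value theorem and dominated convergence give the $L^2$ derivative.
\end{proof}

\begin{lem}\label{dual}
Let $\theta\in\Theta$, $h\in\R^4$ and $s\in L^2_0(P_\theta)$. Then
\begin{equation}\label{orth}
L_h(g)+\E[s\,A_\theta g]=0\quad\text{for all }g\in\G
\end{equation}
if and only if $h\in T_\theta$ and $s=s_h$. In that case \eqref{orth} also holds for $g\in C_c^\infty(\R)$.
\end{lem}

\begin{proof}
For $h\in T^+_\theta$, \eqref{stein} gives $\E_{\theta+th}[A_\theta g+t(h_0g+rDg)]=0$. The functions involved are bounded, so Lemma \ref{dqm} allows differentiation at $t=0$. This gives \eqref{orth} with $s=s_h$, and linearity extends it to $T_\theta$.

Conversely, assume \eqref{orth}. Write $\zeta=e^{\mathrm i\phi}$, so that $|d\phi/dx|=2/(\sigma(1+z^2))$. A function $g\in C_c^\infty(\R)$ is a smooth periodic function of $\phi$ that vanishes near $\phi=0$. Its Fourier sums, minus their values at $\phi=0$, lie in $\G$ and converge to it in $C^1$ of the circle. The errors $\epsilon_l$ therefore satisfy $\sup(1+x^2)|\epsilon_l'(x)|\to0$. They vanish at $\pm\infty$, so also $\sup(1+|x|)|\epsilon_l(x)|\to0$. Thus \eqref{orth} extends to $C_c^\infty(\R)$. Note that such functions need not vanish at the endpoints of $J$.

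It remains to show that $h\in T_\theta$, and that $s=0$ when $h=0$. Subtracting the identity for $(h,s_h)$ then gives $s=s_h$.

(a) \emph{Continuous case.} Let $H=(r+qs)f$ and $\varphi=h_0+(\mu-x)s$. Then \eqref{orth} says that $H'=\varphi f$ in the sense of distributions on $\R$. Suppose that $\alpha$ is hard. Since $H=0$ to the left of $\alpha$, we have $H(x)=\int_\alpha^x\varphi f$ almost everywhere on $J$. Hardy's inequality, in the variable $F(x)$, gives
\[
\int_\alpha^\mu(H/F)^2f\,dx\le4\int_\alpha^\mu\varphi^2f\,dx<\infty .
\]
By \eqref{cont}, $w/F\to\mu-\alpha>0$ at $\alpha$. So $r/q=H/w-s$ is square integrable near $\alpha$ with respect to $P_\theta$. But $f/q^2\asymp(x-\alpha)^{a-3}$ is not integrable, because $a\le2$. Hence $r(\alpha)=0$. The right endpoint is treated in the same way, so $h\in T_\theta$. If $h=0$, then $H=ws$ and $H'=w'H/w$ on $J$. Thus $s=H/w$ is constant, and hence zero.

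(b) \emph{Discrete case.} Put $s=0$ off $J$, and take $g$ equal on $\Z$ to the indicator of $\{j\}$. With $\nu$ as in \eqref{nu}, we get
\[
\nu(j)=w(j-1)\big(s(j)-s(j-1)\big).
\]
At finite endpoints, $j=\alpha$ gives $r(\alpha)=h_0$ and $j=\omega+1$ gives $r(\omega)=0$. If $h=0$, then $s$ is constant on $J$, and hence zero.
\end{proof}

By Lemmas \ref{dual} and \ref{ident}, the linear map $h\mapsto s_h$ is injective on $T_\theta$. Let the columns of a matrix $U$ form a basis of $T_\theta$, and let $\boldsymbol s$ be the vector of their scores. Define
\[
V(\theta)=U(\E\,\boldsymbol s\boldsymbol s\tr)^{-1}U\tr,\qquad \psi_\theta=U(\E\,\boldsymbol s\boldsymbol s\tr)^{-1}\boldsymbol s .
\]
Then $V(\theta)=\E\psi_\theta\psi_\theta\tr$ has range $T_\theta$, and
\begin{equation}\label{var}
\E[\psi_\theta s_h]=h\quad(h\in T_\theta),\qquad v\tr V(\theta)v=\max_{h\in T_\theta}\big(2v\tr h-\E s_h^2\big).
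\end{equation}
If no endpoint is hard, $V(\theta)$ is the inverse of the Fisher information matrix. Otherwise it is the Cram\'er--Rao bound for a statistician who is told the hard endpoints.

\section{Asymptotic Distribution}

By a \emph{loss} we mean a continuous function $\ell:\R^4\to[0,\infty)$ whose sublevel sets are convex and symmetric about the origin. For an estimator $\theta_n^*$ put
\[
\mathcal R_n(\theta_n^*,\eps)=\sup\big\{\E_\vartheta\,\ell\big(\sqrt n(\theta_n^*-\vartheta)\big):\ \vartheta\in\Theta,\ \|\vartheta-\theta\|\le\eps\big\}.
\]

\begin{theo}\label{main}
In the continuous or the discrete case, let $\theta$ be any point of $\Theta$, and let $Z\sim N_4(0,V(\theta))$.
\begin{itemize}
\item[(a)] Under $P_\theta$, $\wh V_n\to V(\theta)$ almost surely, and
\[
\sqrt n(\wh\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_\theta(X_i)+o_P(1)\lawv Z .
\]
\item[(b)] For every bounded loss and every sequence of estimators $\theta_n^*$,
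\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\wh\theta_n,\eps)=\E\ell(Z)\le\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n(\theta_n^*,c/\sqrt n).
\]
The same holds for losses of polynomial growth, such as squared error, if $\wh\theta_n$ is replaced by zero when $\|\wh\theta_n\|>n$.
\item[(c)] In the continuous case $V$ is continuous on $\Theta$. If $\theta_n\to\theta$, then under $P_{\theta_n}$ we have $\sqrt n(\wh\theta_n-\theta_n)\lawv Z$ and $\wh V_n\to V(\theta)$ in probability.
\end{itemize}
\end{theo}

\begin{proof}
Let $\theta_n\to\theta$ in $\Theta$, and put $\Sigma_n=\E_{\theta_n}\psi_n\psi_n\tr=V_n-\lambda W\tr W$. For $h\in T_{\theta_n}$, Lemma \ref{dual} gives $\E_{\theta_n}[\psi_ns_h]=W\tr Bh=h$. By \eqref{var}, $\psi_n-\psi_{\theta_n}$ is orthogonal to all scores at $\theta_n$. Therefore
\begin{equation}\label{sand}
0\le\E_{\theta_n}(\psi_n-\psi_{\theta_n})(\psi_n-\psi_{\theta_n})\tr=\Sigma_n-V(\theta_n)\le V_n-V(\theta_n).
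\end{equation}

We next show that
\begin{equation}\label{limsup}
\limsup_{n\to\infty}v\tr V_nv\le v\tr V(\theta)v,\qquad v\in\R^4 .
\end{equation}
Work at $\theta$, with $\eta=\eta(\theta)$, and define $b(g)\in\R^4$ by $h\tr b(g)=L_h(g)$. By Lemma \ref{dual}, the subspace
\[
\mathcal M=\{(b(g),A_\theta g):g\in\G\}\subset\R^4\times L_0^2(P_\theta)
\]
has the orthogonal complement $\{(h,s_h):h\in T_\theta\}$. By \eqref{var}, the pair $(v,-v\tr\psi_\theta)$ is orthogonal to this complement, so it lies in the closure of $\mathcal M$. Given $\eps>0$, there is thus a finite linear combination $g$ of $g_1,g_2,\dots$ with
\[
\|b(g)-v\|<\eps,\qquad \big(\E(A_\theta g)^2\big)^{1/2}<(v\tr V(\theta)v)^{1/2}+\eps .
\]
Let $c$ be its coefficient vector, padded with zeros to length $2k_n$. By Lemma \ref{contin}, the continuity of $\eta(\cdot)$ and $\lambda_n\to0$, we have $B\tr c\to b(g)$ and $c\tr Sc\to\E(A_\theta g)^2$. Add $B_0(B_0\tr B_0)^{-1}(v-B\tr c)$ to the first six coordinates of $c$. The new vector satisfies the constraint in \eqref{GM}. For large $n$ the correction has norm at most $C\eps$ in the metric given by $S$, where $C$ does not depend on $g$ or $\eps$. Letting $\eps\to0$ proves \eqref{limsup}.

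(a) Take $\theta_n=\theta$. By \eqref{sand} and \eqref{limsup}, $V_n\to V(\theta)$ and $\psi_n\to\psi_\theta$ in $L_0^2(P_\theta)$. Now apply Theorem \ref{expand}, the Borel--Cantelli lemma and the central limit theorem.

(b) Let $\theta_n\to\theta$ be arbitrary. By \eqref{limsup}, every subsequence has a further subsequence on which $\Sigma_n\to\Sigma\le V(\theta)$. Since $\sup\|\psi_n\|=o(\sqrt n)$, Lindeberg's theorem and Theorem \ref{expand} give $\sqrt n(\wh\theta_n-\theta_n)\lawv N_4(0,\Sigma)$ along it. By Anderson's lemma \cite[Lemma 8.5]{V},
\[
\limsup_{n\to\infty}\E_{\theta_n}\ell\big(\sqrt n(\wh\theta_n-\theta_n)\big)\le\E\ell(Z).
\]
As the sequence was arbitrary, the first limit in (b) is at most $\E\ell(Z)$. Equality follows from (a).

For losses of polynomial growth, Bernstein's inequality shows that $\sqrt n\,\overline{\psi_n}$ has bounded moments of every order. Outside an event of probability $O(n^{-\Gamma})$ for every $\Gamma$, the normalized error of the truncated estimator differs from it by at most one. On that event the normalized error is $O(n^{3/2})$. The losses are therefore uniformly integrable, and the same argument applies.

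For the lower bound we use the local asymptotic minimax theorem for convex tangent cones \cite[Theorem 25.21]{V}, in the following form. Suppose that the paths $t\mapsto P_{\theta+th}$, $t\downarrow0$, are differentiable in quadratic mean, and that their scores $s_h$ form a convex cone. Suppose that $\psi$ has components in the span of this cone and that $\E[\psi s_h]=h$. Then, for any estimators,
\[
\sup_{\mathcal F}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal F}\E_{\theta+h/\sqrt n}\,\ell\big(\sqrt n(\theta_n^*-\theta)-h\big)\ge\int\ell\,dN_4(0,\E\psi\psi\tr),
\]
where $\mathcal F$ ranges over finite sets of these directions. By Lemma \ref{dqm} and \eqref{var}, the hypotheses hold for $h\in T_\theta^+$ and $\psi=\psi_\theta$.

(c) Apply Lemma \ref{tail} with $\theta_0=\theta$. Given $h\in T_\theta$, choose $h^{(n)}\to h$ such that $(\theta_n,h^{(n)})$ is admissible. This can be done by subtracting from $r$ its constant or linear interpolant at the endpoints of $J_{\theta_n}$ on the hard sides. Then $h^{(n)}\in T_{\theta_n}$ for large $n$. By \eqref{ui} and uniform convergence on compact subsets of $J$, we have $\E_{\theta_n}s_{h^{(n)}}^2\to\E_\theta s_h^2$. So \eqref{var} yields $\liminf v\tr V(\theta_n)v\ge v\tr V(\theta)v$. With \eqref{sand} and \eqref{limsup}, this shows that $V(\theta_n)$, $\Sigma_n$ and $V_n$ all converge to $V(\theta)$. Theorem \ref{expand} and Lindeberg's theorem complete the proof.
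\end{proof}

The map $\theta\mapsto\xi=(\mu,c_2,q'(\mu),q(\mu))\tr$ is a polynomial bijection of $\R^4$ with a polynomial inverse. Its Jacobian matrix $\Lambda$ is given by
\begin{equation}\label{jac}
\Lambda h=\big(h_0,\ h_3,\ r'(\mu)+2\delta h_0,\ r(\mu)+\beta h_0\big)\tr .
\end{equation}
By the delta method, Theorem \ref{main} carries over to the image $\wh\xi_n$ of $\wh\theta_n$. In particular,
\[
\sqrt n(\wh\xi_n-\xi)\lawv N_4(0,\mathbb V),\qquad \mathbb V=\Lambda V(\theta)\Lambda\tr .
\]

\begin{rem}
Part (c) cannot hold in the discrete case, because $V$ has rank two at binomial laws and rank three at their Poisson limits. Also, the theorem concerns the scale $n^{-1/2}$. At a hard endpoint $e$ of a density it shows that the fitted quadratic is $o_P(n^{-1/2})$ at $e$. We make no claim about the exact rate in that direction.
\end{rem}

\section{Hypothesis Testing}

Let a matrix $R$ select $p$ coordinates of $\xi$, and let $\wh{\mathbb V}_n=\wh\Lambda\wh V_n\wh\Lambda\tr$, with $\wh\Lambda$ evaluated at $\wh\theta_n$. To test $H_0:R\xi=0$, we compare
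\[
Q_n=n\,(R\wh\xi_n)\tr(R\wh{\mathbb V}_nR\tr)^{-1}R\wh\xi_n
\]
with an upper quantile of $\chi^2_p$. By Theorem \ref{main}, $Q_n\to\infty$ almost surely under every fixed alternative in the family. Under $H_0$ we have $Q_n\lawv\chi_p^2$ provided that $R\mathbb VR\tr$ is nonsingular, that is, provided that $R\Lambda$ maps $T_\theta$ onto $\R^p$. Since $\mathbb V$ may be singular, we check this condition using \eqref{jac}.

\subsection{Continuous Case}

\emph{Normality} is the hypothesis $\delta=\beta=0$, under which $T_\theta=\R^4$. For the hypothesis $\delta=0$, the condition holds because $T_\theta$ always contains a vector with $h_3=1$.

\emph{Symmetry} is the hypothesis $\beta=0$ \cite[Lemma 4.1]{A}. If both endpoints are hard, then $\delta<0$, and $h=(1,0,0,0)\tr\in T_\theta$ has $R\Lambda h=2\delta\ne0$. Otherwise take $h_0=0$ and a monic linear $r$ that vanishes at the hard endpoint, if there is one.

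By Theorem \ref{main}(c), the level of each of these three tests converges to its nominal value uniformly on compact subsets of the null hypothesis. The symmetry test of \cite{A} needs a finite sixth moment, whereas the present one is valid even when the variance is infinite.

\subsection{Discrete Case}

The test of $\delta=0$ is valid for the same reason as above. By \eqref{rec}, the hypothesis $\delta=\beta=0$ states that $X$ is an integer translate of a \emph{Poisson} variable. Under it, the directions with $h_0=0$ and $r=x-\alpha$ or $r=(x-\alpha)^2$ lie in $T_\theta$, and their images under $R\Lambda$ span $\R^2$. Thus $Q_n\lawv\chi_2^2$.

\section{Comparison with the Classical Estimator}

When $\E X^8<\infty$, let $\mathbb D$ be the asymptotic covariance matrix of the moment estimator of $\xi$ studied in \cite{A}. For densities, the next result agrees with Fisher's observations in \cite{Fi}.

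\begin{theo}
If $\E X^8<\infty$, then $\mathbb D-\mathbb V$ is nonnegative definite. It is zero if and only if $X$ is normal (continuous case) or takes exactly three values (discrete case).
\end{theo}

\begin{proof}
The moment estimator solves $\overline{A_\theta\boldsymbol p}=0$, where $\boldsymbol p=(1,x,x^2,x^3)\tr$. The matrix $B_*$ defined by $B_*h=L_h(\boldsymbol p)$ is invertible. Indeed, if $B_*h=0$, then $g=1$ gives $h_0=0$, and a polynomial $g$ with $Dg=r$ gives $\E r^2=0$. In the coordinates $\theta$, the influence function is therefore $\psi_*=-B_*^{-1}A_\theta\boldsymbol p$.

Multiply a polynomial of degree at most three by a smooth cutoff $\chi_0(x/l)$, equal to one near the origin, and let $l\to\infty$. Dominated convergence, with the bound $C(1+x^4)(1+|s_h|)$, extends \eqref{orth} to such polynomials. Hence $\E[\psi_*s_h]=h$ on $T_\theta$. As in \eqref{sand},
\[
\mathbb D-\mathbb V=\Lambda\,\E(\psi_*-\psi_\theta)(\psi_*-\psi_\theta)\tr\Lambda\tr\ge0,
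\]
with equality exactly when all components of $A_\theta\boldsymbol p$ are scores.

(a) \emph{Continuous case.} We have $s_h'=N/q^2$, with $N$ as in \eqref{N}. Since $\delta<1/7$, the polynomial $A_\theta x^3=(3\delta-1)x^4+\cdots$ has degree four. If it is a score, $\deg N\le3$ forces $q$ to be constant, so $X$ is normal. Conversely, for constant $q$ the scores fill the four-dimensional space of centred polynomials of degree at most four.

(b) \emph{Discrete case.} If $J=\Z$, the proof of Lemma \ref{dqm} shows that $\delta>0$ and that all scores are $O(\log|j|)$. So $A_\theta1=\mu-j$ is not a score. Now let some endpoint be finite. Since $f(j)A_\theta g(j)=w(j)g(j+1)-w(j-1)g(j)$, we have $A_\theta g=0$ on $J$ exactly when $g(j)=0$ for $\alpha<j\le\omega$. Thus $\mathbb D$ has rank $\min\{4,|J|-1\}$. The rank of $\mathbb V$ is three for infinite $J$ and two for finite $J$, so equality forces $|J|=3$. In that case the scores fill $L_0^2(P_\theta)$, and equality holds.
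\end{proof}

The gain can be large even when all moments exist. For the standard exponential law, $\mu=1$, $q(x)=x$, and the endpoint $0$ is hard. By \eqref{uc}, the score for $h_0=0$, $r=x^2$ is the Laguerre polynomial $\mathcal L_2=x^2/2-2x+1$. The scores with $h_3=0$ are spanned by the centred versions of $x$ and $\log x$. The $\mathcal L_j$ are orthonormal, $\E[\mathcal L_j(X)\log X]=-1/j$ for $j\ge1$, and $\operatorname{Var}\log X=\pi^2/6$. The asymptotic variance of our estimator of $\delta$ is therefore
\[
\Big(1-\frac{1/4}{\pi^2/6-1}\Big)^{-1}=\frac{2\pi^2-12}{2\pi^2-15}\approx1.63 .
\]
The formula in \cite[Section 4.1.2]{A} gives $14$ for the classical estimator. These comparisons are asymptotic; we have not studied the choice of $k$ and $\lambda$ in small samples.

\end{document}
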